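# Converse Bounds for the Compressed Sensing Wire-Tap Channel with Arbitrary Matrices

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the multiplicative Gaussian wire-tap channel of Reeves, Goela, Milosavljevic and Gastpar, the message is carried by the support of a vector of length $p$, which is observed through noiseless linear projections. We ask how much can be gained by designing the channel matrices. For every matrix, the unnormalized capacity of the main channel is shown to be at most the logarithm of the number of linearly independent sets of columns, and rescaling the columns approaches this bound. Thus no matrix with $\rho_b p\le p/2$ rows has normalized capacity above $H_2(\rho_b)$, the limit for Gaussian matrices. The proof rests on a volume inequality for unions of zonotopes. We then show that every eavesdropper matrix of rank $\rho_e p$ forces the secrecy capacity below $H_2(\rho_b)$ by at least $c(\rho_b)\rho_e^2$, where $c(\rho_b)>0$. For fixed $\rho_b$ and $\rho_e\to0$, the smallest possible loss in the large system limit is $(1+o(1))\frac{1-\rho_b}{4\rho_b}\rho_e^2$ nats. No restriction is placed on the encoder.

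## I. INTRODUCTION

In the wire-tap channel of Wyner [1], Alice must convey a message to Bob while concealing it from an eavesdropper, Eve. Reeves, Goela, Milosavljevic and Gastpar [2] introduced a version in which Alice chooses the support of a Gaussian vector and each receiver sees linear projections of that vector. For i.i.d. Gaussian matrices they found the asymptotic capacity of Bob's channel, and they showed that most of it can be used secretly if Eve has fewer projections than Bob. Rows of the identity matrix perform far worse, so the choice of matrices matters. This raises two questions. Can some other matrix give Bob a larger capacity? Can some pair of matrices deliver the Gaussian capacity with no loss for secrecy? We show that both answers are negative when Bob has at most half as many projections as there are coordinates and Eve's rank is proportional to the number of coordinates.

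Related work has mostly concerned random matrices and prescribed signal laws. Tulino, Caire, Verdú and Shamai [3] studied the information carried by an i.i.d. support, using the replica method together with rigorous bounds. Huleihel, Merhav and Shamai [4] derived achievable rates for sparse channels and wire-tap channels with i.i.d. matrices. The replica formula for i.i.d. signals and Gaussian matrices was proved, under technical conditions, in [5] and [6]. A different secrecy scheme based on compressed sensing appears in [7]. The closest converse results that we know are those of [2], which are recalled in Section II. The bounds below hold for all matrices of the stated dimensions and rank, however badly conditioned, and for inputs tailored to those matrices.

### A. Channel Model

Alice sends $\mathbf X\in\{0,1\}^p$. Bob and Eve receive

$$\mathbf Y=A_bW\mathbf X,\qquad \mathbf Z=A_eW\mathbf X .$$

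The matrices $A_b\in\mathbb R^{m_b\times p}$ and $A_e\in\mathbb R^{m_e\times p}$ are fixed and public. The matrix $W$ is diagonal with i.i.d. $\mathcal N(0,1)$ entries $W_1,\dots,W_p$, drawn afresh in each channel use. Redundant rows give Eve nothing, so we assume throughout that $A_e$ has rank $m_e$.

### B. Secrecy Capacity

Rates are in nats and are divided by $p$. Bob's capacity is $C_b=\frac1p\max I(\mathbf X;\mathbf Y)$. The secrecy capacity $C_s$ is the supremum of the rates at which Bob's error probability and Eve's information per channel use can both be made to vanish. By the theorem of Csiszár and Körner [8], in the form used in [2, Eq. (6)],

$$pC_s=\max_{U\to\mathbf X\to(\mathbf Y,\mathbf Z)}\big[I(U;\mathbf Y)-I(U;\mathbf Z)\big].\tag{1}$$

For $0<\rho_e<\rho_b\le1/2$, the best asymptotic secrecy capacity over all matrices is

$$C_s^*(\rho_b,\rho_e)=\limsup_{p\to\infty}\ \sup_{A_b,A_e}C_s ,$$

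where $m_b=\lfloor\rho_bp\rfloor$ and $m_e=\lceil\rho_ep\rceil$.

### C. Outline

Section II-A gives the largest possible capacity of Bob's channel. Section II-B bounds the secrecy capacity, and Section II-C gives examples. The theorems are proved in Section III, with three lemmas deferred to the Appendix.

### D. Notations

We identify $\mathbf x\in\{0,1\}^p$ with its support $S\subseteq[p]=\{1,\dots,p\}$. A matrix $A$ has columns $a_1,\dots,a_p$, and $A_S$ is the submatrix indexed by $S$. We write $\mathcal I(A)$ for the family of linearly independent sets of column indices, including the empty set. The maximal independent subsets of $S$ form the family $\mathcal B(S)$. The zonotope of $S$ is

$$K_S=\{A_Sw: w\in[0,1]^S\}.$$

Volumes, densities and differential entropies on a subspace refer to Lebesgue measure on that subspace, which for $\{0\}$ is the unit point mass. Relative entropy is denoted by $D(\cdot\|\cdot)$, and $H_2(x)=-x\ln x-(1-x)\ln(1-x)$.

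## II. MAIN RESULTS

### A. The Largest Channel Capacity

If $A_b$ is i.i.d. Gaussian and $m_b/p\to\rho_b\in(0,1/2]$, then $C_b\to H_2(\rho_b)$ almost surely [2, Thm. 5]. The upper bound for deterministic matrices in [2, Thm. 4] involves column norms and determinants, and it can be made arbitrarily large by rescaling a column.

The difficulty comes from inputs with more than $m_b$ ones. There are far more of these than of the sparse inputs, and a generic matrix gives them all different output laws. Our first result, proved in Section III-A, shows that they never take the capacity beyond the count of independent sets. Let $P_S$ be the law of $\mathbf Y$ when the input is $S$.

**Theorem 1.** *For every matrix $A_b$ there is a probability measure $Q$ such that*

$$P_S\le|\mathcal I(A_b)|\,Q\qquad\text{for all }S\subseteq[p].\tag{2}$$

*Consequently,*

$$C_b\le\frac1p\ln|\mathcal I(A_b)|,\tag{3}$$

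*and a code with $J$ equiprobable messages and block length $n$ is decoded correctly with probability at most $|\mathcal I(A_b)|^n/J$. The same conclusions hold if the $W_i$ are independent with any densities that are nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.*

Inequality (2) bounds the Shtarkov sum [9] of the family $\{P_S\}$ by $|\mathcal I(A_b)|$. The next result, proved in Section III-B, shows that (3) is the best bound that depends only on which sets of columns are independent. From here on the $W_i$ are Gaussian.

**Theorem 2.** *Let $A$ be any matrix, and obtain $A_b$ by multiplying the $i$th column of $A$ by $t^{2^i}$ for each $i$. Then $C_b\to\frac1p\ln|\mathcal I(A)|$ as $t\to\infty$. In particular, for all $1\le m_b\le p$,*

$$\sup_{A_b\in\mathbb R^{m_b\times p}}C_b=\frac1p\ln\sum_{j=0}^{m_b}\binom pj .\tag{4}$$

For $m_b\le p/2$ the right side of (4) is at most $H_2(m_b/p)$. In this range Gaussian matrices are therefore asymptotically optimal among all matrices.

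### B. Upper Bounds on the Secrecy Capacity

The lower bound of [2, Thms. 2 and 3], obtained with a Gaussian $A_e$, gives

$$C_s^*(\rho_b,\rho_e)\ge H_2(\rho_b)-\frac12\Big[(1-\rho_e)\ln\frac1{1-\rho_e}-(\rho_b-\rho_e)\ln\frac{\rho_b}{\rho_b-\rho_e}\Big].\tag{5}$$

The upper bound below $H_2(\rho_b)$ in [2, Thm. 6] requires both matrices to be Gaussian and the law of $\mathbf X$ to be invariant under permutations. The following result, proved in Section III-C, requires neither.

**Theorem 3.** *For each $\rho\in(0,1/2]$ there is a constant $c(\rho)>0$ with the following property. For every $p$, every $A_b$ with $m_b\le\rho p$, and every $A_e$ of rank $m_e$,*

$$C_s\le H_2(\rho)-\frac{c(\rho)}p\sum_{i=1}^p\lambda_i^2\le H_2(\rho)-c(\rho)\Big(\frac{m_e}p\Big)^2,\tag{6}$$

*where $\lambda_1,\dots,\lambda_p$ are the diagonal entries of the orthogonal projection onto the row space of $A_e$.*

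When $m_e/p$ is small we obtain the sharp constant. The proof is in Section III-D.

**Theorem 4.** *For each $\rho\in(0,1/2]$ and $\epsilon\in(0,1)$ there is an $\alpha_0>0$ with the following property. For every $p$, every $A_b$ with $m_b\le\rho p$, and every $A_e$ of rank $m_e\le\alpha_0p$,*

$$C_s\le H_2(\rho)-(1-\epsilon)\frac{1-\rho}{4\rho}\Big(\frac{m_e}p\Big)^2.\tag{7}$$

*Consequently, for fixed $\rho_b\in(0,1/2]$,*

$$\lim_{\rho_e\to0}\frac{H_2(\rho_b)-C_s^*(\rho_b,\rho_e)}{\rho_e^2}=\frac{1-\rho_b}{4\rho_b}.\tag{8}$$

Thus the leading term of the loss in (5) cannot be reduced by any joint choice of the two matrices and the encoder.

### C. Illustration of Bounds

The figures in [2] use $\rho_b=0.2$. At this value no matrix gives Bob more than $H_2(0.2)\approx0.5004$ nats, and $C_s^*(0.2,\rho_e)=H_2(0.2)-(1+o(1))\rho_e^2$ as $\rho_e\to0$.

Theorem 1 needs some condition on the amplitudes. Take the single row $A_b=(1,2,4,\dots,2^{p-1})$, for which $|\mathcal I(A_b)|=p+1$. If the $W_i$ are confined to a short enough interval around $1$, then Bob can distinguish all $2^p$ inputs.

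Theorem 4 needs $m_e/p$ to be small in terms of $\rho$. Let $A_b$ be generic and let $A_e$ consist of the first $m_e$ rows of the identity. If Alice sends sets of size $m_b-1$ that avoid the first $m_e$ coordinates, then Bob decodes and $\mathbf Z=0$. Hence

$$C_s^*(\rho_b,\rho_e)\ge(1-\rho_e)H_2\Big(\frac{\rho_b}{1-\rho_e}\Big).$$

For $\rho_e=\rho_b/2$ and $\rho_b\to0$, this is $H_2(\rho_b)-O(\rho_b^2)$, whereas the losses in (5) and (7) are of order $\rho_b$.

## III. PROOFS

Unless stated otherwise, $A=A_b$.

### A. Proof of Theorem 1

We first treat amplitudes that are uniform on $[0,1]$. The output for input $S$ then lies in $K_S$, and the main step is to bound how much space these zonotopes can fill together.

**Lemma 1.** *Let $A$ be any real $r\times p$ matrix with $r\ge1$, and let $\mathcal F$ be a family of subsets of $[p]$ that is closed under taking subsets. Then*

$$\operatorname{vol}_r\Big(\bigcup_{S\in\mathcal F}K_S\Big)\le\sum_{B\in\mathcal F,\ |B|=r}|\det A_B|.\tag{9}$$

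When $\mathcal F$ contains all subsets of $[p]$, (9) is an equality by the classical volume formula for a zonotope [10]. For general $\mathcal F$ we count dimensions, in the spirit of the Frankl–Pach proof of the Sauer–Shelah lemma [11]. Step 3 below is a form of multivariate partial fraction decomposition [12], and it uses a generic lifting as in the work of Canny and Emiris [13].

*Proof:* *Step 1: Reduction to lattice points.* Both sides of (9) are continuous in $A$ and homogeneous of degree $r$. We may therefore assume that $A$ has integer entries and that any $r$ of its columns are independent.

For almost every $b\in[0,1)^r$, the set $\Lambda=b+\mathbb Z^r$ avoids every subspace spanned by fewer than $r$ columns. Fix such a $b$. Since $\Lambda$ is invariant under integer translations,

$$Aw\in\Lambda\ \Longrightarrow\ w\text{ has at least $r$ non-integer coordinates}.\tag{10}$$

In particular, $\Lambda\cap K_S$ is empty if $|S|<r$. We will prove that

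$$\Big|\Lambda\cap\bigcup_{S\in\mathcal F}K_S\Big|\le\sum_{B\in\mathcal F,\ |B|=r}|\Lambda\cap K_B|.\tag{11}$$

Integrating (11) over $b$ gives (9).

*Step 2: A deformation.* For $c\in\mathbb R^p$, $S\in\mathcal F$ and $y\in\Lambda\cap K_S$, define a Laurent polynomial in $\zeta=(\zeta_1,\dots,\zeta_r)$ by

$$\phi_{S,y}=\zeta^{\,y-b}\prod_{i\notin S}(1-c_i\zeta^{a_i}).$$

Let $\mathcal V_c$ be the real span of all these polynomials. At $c=0$ they are monomials, so $\dim\mathcal V_0$ is the left side of (11).

Now fix positive numbers $c_1,\dots,c_p$ that are algebraically independent over $\mathbb Q$. Each minor of the coefficient matrix of the $\phi_{S,y}$ is an integer polynomial in $c$. A minor that is nonzero at $0$ is therefore nonzero at this $c$, and so $\dim\mathcal V_0\le\dim\mathcal V_c$. It remains to show that $\mathcal V_c$ is spanned by the $\phi_{B,y}$ with $|B|=r$.

*Step 3: Removing one element.* Fix $S\in\mathcal F$ with $|S|>r$. Write $\equiv$ for equality modulo the span of the polynomials $\phi_{S\setminus\{i\},y}$ with $i\in S$. By induction on $|S|$, it suffices to show that $\phi_{S,y}\equiv0$ for all $y\in\Lambda\cap K_S$. The definition gives

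$$\phi_{S,y}-c_i\phi_{S,y+a_i}=\phi_{S\setminus\{i\},y}\equiv0\qquad\text{for }i\in S,\ y\in\Lambda\cap K_{S\setminus\{i\}}.\tag{12}$$

Put $\kappa_i=\ln c_i$. These numbers are linearly independent over $\mathbb Q$. For $y\in\Lambda\cap K_S$ let

$$\psi(y)=\min\{\langle\kappa,w\rangle: w\in[0,1]^S,\ A_Sw=y\},$$

and let $w$ be a minimizing vertex. A vertex has at most $r$ coordinates in $(0,1)$, so by (10) it has exactly $r$. Call the set of these coordinates $B$, and choose $i\in S\setminus B$.

Set $\sigma=1-2w_i\in\{-1,1\}$. Obtain $w'$ from $w$ by adding $\sigma$ to coordinate $i$, and put $y'=A_Sw'=y+\sigma a_i$. Then $y'\in\Lambda\cap K_S$, and for either sign (12) gives

$$\phi_{S,y}\equiv e^{\sigma\kappa_i}\phi_{S,y'}.$$

Let $u$ be the vector supported on $B\cup\{i\}$ with $A_Su=0$ and $u_i=\sigma$. For small $t>0$ the point $w+tu$ is feasible for $y$, so $\langle\kappa,u\rangle\ge0$. The inequality is strict because $u$ is rational and nonzero. For small $t>0$ the point $w'-tu$ is feasible for $y'$, and hence

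$$\psi(y')<\langle\kappa,w'\rangle=\psi(y)+\sigma\kappa_i.$$

It follows that

$$e^{\psi(y)}\phi_{S,y}\equiv\chi_y\,e^{\psi(y')}\phi_{S,y'}\qquad\text{for some }\chi_y>1.\tag{13}$$

The map $y\mapsto y'$ acts on a finite set, so every orbit reaches a cycle. The product of the factors $\chi_y$ around a cycle exceeds one, which forces $\phi_{S,y}\equiv0$ on the cycle. By (13), the same then holds along the whole orbit. ∎

**Lemma 2.** *Let $A$ be any matrix, and let $\omega$ assign positive weights of total at most one to the members of $\mathcal I(A)$. Put*

$$\theta(S)=\min_{B\in\mathcal B(S)}\frac{\omega(B)}{\operatorname{vol}(K_B)},$$

*with volumes taken in the column span $E_S$ of $A_S$. There is a probability measure $Q$ that, for every $S$, dominates $\theta(S)$ times Lebesgue measure on $K_S\subseteq E_S$.*

*Proof:* For each subspace $E$ spanned by columns, define on $E$

$$f_E(y)=\max\{\theta(S):E_S=E,\ y\in K_S\},$$

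where an empty maximum is zero. If $\theta(S)>t$, then every $B\in\mathcal B(S)$ satisfies $\omega(B)>t\operatorname{vol}(K_B)$. Apply Lemma 1 within $E$ to the sets with $E_S=E$ and $\theta(S)>t$, together with their subsets. This gives

$$\int_Ef_E=\int_0^\infty\operatorname{vol}\{f_E>t\}\,dt\le\sum_{B\in\mathcal I(A),\,E_B=E}\operatorname{vol}(K_B)\,\frac{\omega(B)}{\operatorname{vol}(K_B)}.$$

For $E=\{0\}$ the same bound is immediate. The measures with densities $f_E$ thus have total mass at most one. Let $Q$ be their sum, with any missing mass placed at the origin. ∎

We can now prove the theorem. Let $V_1,\dots,V_p$ be independent and uniform on $[0,1]$. The vector $A_SV_S$ lies in $K_S$. For every $B\in\mathcal B(S)$ it is an independent translate of the uniform vector on $K_B$, so its density on $E_S$ is at most $1/\operatorname{vol}(K_B)$. Lemma 2 with $\omega=1/|\mathcal I(A)|$ therefore gives (2) for uniform amplitudes.

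By Khinchine's representation [14, Sec. V.9], any amplitudes allowed in the theorem can be written as $W_i=R_iV_i$, where all the factors are independent and $R_i\ne0$ almost surely. Conditionally on $R=\operatorname{diag}(R_i)$, the channel has uniform amplitudes and matrix $AR$, and $\mathcal I(AR)=\mathcal I(A)$. The measure constructed in Lemma 2 depends measurably on $R$. Averaging over $R$ proves (2).

Finally, $I(\mathbf X;\mathbf Y)\le\max_SD(P_S\|Q)\le\ln|\mathcal I(A)|$, which is (3). The output law of any codeword is at most $|\mathcal I(A)|^nQ^{\otimes n}$. Summing this bound over the disjoint decoding regions gives the bound on correct decoding. ∎

### B. Proof of Theorem 2

Let $B\ne B'$ be independent sets. If they span different subspaces, then $P_B$ and $P_{B'}$ are mutually singular.

Otherwise these laws are nondegenerate Gaussians on a common subspace of dimension $r$, with covariances $\Sigma$ and $\Sigma'$. The determinant of $\Sigma$ is a positive constant times $t^{2\sum_{i\in B}2^i}$, and distinct sets have distinct exponents. We may thus assume that $\det\Sigma/\det\Sigma'\to0$. The Bhattacharyya coefficient of the two laws is

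$$\frac{(\det\Sigma\,\det\Sigma')^{1/4}}{\det\big((\Sigma+\Sigma')/2\big)^{1/2}}\le2^{r/2}\Big(\frac{\det\Sigma}{\det\Sigma'}\Big)^{1/4}\longrightarrow0 .$$

There are finitely many pairs, so an input uniform on $\mathcal I(A)$ can be decoded with error probability tending to zero. Fano's inequality and (3) give the limit. To obtain (4), take a matrix in which any $m_b$ columns are independent. ∎

### C. Proof of Theorem 3

We first strengthen Theorem 1 to show that Bob's rate falls when the input departs from the i.i.d. Bernoulli($\rho$) law. We then apply this to Eve's posterior distribution.

Let $\mu$ denote the i.i.d. Bernoulli($\rho$) law on $\{0,1\}^p$. Since $\rho\le1/2$,

$$\ln\frac1{\mu(B)}\le pH_2(\rho)\qquad\text{whenever }|B|\le\rho p.\tag{14}$$

For $j\in S$, let $\ell_j$ be the $j$th diagonal entry of the orthogonal projection of $\mathbb R^S$ onto the row space of $A_S$. Define

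$$d(S)=|S|-\operatorname{rank}A_S,\qquad N(S)=\sum_{j\in S}\ell_j(1-\ell_j).$$

The next two lemmas, proved in Appendices A and B, contain $N(S)$ with opposite signs.

**Lemma 3.** *For every positive probability mass function $\omega$ on the subsets of $[p]$, there is a probability measure $Q$ such that, for all $S$,*

$$D(P_S\|Q)\le\max_{B\in\mathcal B(S)}\ln\frac1{\omega(B)}-\frac{N(S)}{12}.$$

**Lemma 4.** *If $m_b\le\rho p$ and $Q_\mu=\sum_T\mu(T)P_T$, then for all $S$,*

$$D(P_S\|Q_\mu)\le pH_2(\rho)-\rho\,d(S)+\frac{3}{2\rho}N(S).$$

Combining them eliminates $N(S)$.

**Lemma 5.** *Suppose that $m_b\le\rho p$ and $0<\eta\le\rho/19$, and put $\gamma=\eta\rho$. For a real function $G$ on the subsets of $[p]$, let*

$$G_\gamma(S)=\min_{B\subseteq S}\big[G(B)+\gamma|S\setminus B|\big].$$

*Then every input distribution satisfies*

$$I(\mathbf X;\mathbf Y)\le pH_2(\rho)-(1-\eta)\big(\mathbb E\,G_\gamma(\mathbf X)-\ln\mathbb E_\mu e^{G}\big).$$

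*Proof:* For any $Q$ we have $I(\mathbf X;\mathbf Y)\le\mathbb E\,D(P_{\mathbf X}\|Q)$, where $P_{\mathbf X}$ denotes $P_S$ at $S=\mathbf X$. Apply Lemma 3 with $\omega=\mu e^G/\mathbb E_\mu e^G$. Each $B\in\mathcal B(S)$ satisfies (14) and $G(B)\ge G_\gamma(S)-\gamma d(S)$. Therefore

$$I(\mathbf X;\mathbf Y)\le pH_2(\rho)+\ln\mathbb E_\mu e^G-\mathbb E\,G_\gamma(\mathbf X)+\gamma\,\mathbb E\,d(\mathbf X)-\tfrac1{12}\mathbb E\,N(\mathbf X).$$

Lemma 4 gives

$$I(\mathbf X;\mathbf Y)\le pH_2(\rho)-\rho\,\mathbb E\,d(\mathbf X)+\tfrac3{2\rho}\mathbb E\,N(\mathbf X).$$

Add these inequalities with weights $1-\eta$ and $\eta$. The resulting coefficients of $\mathbb E\,d(\mathbf X)$ and $\mathbb E\,N(\mathbf X)$ are $(1-\eta)\gamma-\eta\rho$ and $\frac{3\eta}{2\rho}-\frac{1-\eta}{12}$. Neither is positive. ∎

The next lemma brings in Eve. As in [2, Lemma 4], it uses a matched filter applied to her observation.

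**Lemma 6.** *For $\rho\in(0,1/2]$ and $\epsilon\in(0,1)$ there is a $\delta=\delta(\rho,\epsilon)\in(0,1]$ with the following property. Suppose that $m_b\le\rho p$. Let $\Pi$ be the orthogonal projection onto a subspace of the row space of $A_e$, and put $\tau=\max_i\Pi_{ii}$ and $L=\sum_i\Pi_{ii}^2$. If $0<s\le1/(2\rho^2)$ and $s\tau\le\delta$, then*

$$p\big(H_2(\rho)-C_s\big)\ge(1-\epsilon)\,\rho(1-\rho)\,s(1-\rho^2s)\,L.$$

*Proof:* Set $v=\rho(1-\rho)$, $\eta=\min(\rho/19,\epsilon/7)$ and $\gamma=\eta\rho$, and let

$$C=\frac1{2\eta}+\frac{8(1+4\gamma^{-2})}{\rho^2},\qquad\delta=\min\Big(\eta^2,\ \frac\gamma4,\ \frac{\eta v}{C}\Big).$$

*Step 1: Conditioning on Eve's observation.* The right side of (1) depends only on the two marginal channels. We may therefore take $\mathbf Y$ and $\mathbf Z$ to be conditionally independent given $\mathbf X$. We have

$$I(U;\mathbf Y)-I(U;\mathbf Z)\le I(U;\mathbf Y|\mathbf Z)\le I(\mathbf X;\mathbf Y|\mathbf Z),$$

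and conditioning on $\mathbf Z=\mathbf z$ leaves the channel from $\mathbf X$ to $\mathbf Y$ unchanged. Apply Lemma 5 to each posterior law of $\mathbf X$, with a function $G(\cdot,\mathbf z)$, and average over $\mathbf Z$. Writing $\mathbb E_{\mathbf x}$ for expectation given $\mathbf X=\mathbf x$, we obtain

$$p\big(H_2(\rho)-C_s\big)\ge(1-\eta)\min_{\mathbf x}\Phi(\mathbf x),\tag{15}$$

where

$$\Phi(\mathbf x)=\mathbb E_{\mathbf x}\big[G_\gamma(\mathbf x,\mathbf Z)-\ln\mathbb E_\mu e^{G(\cdot,\mathbf Z)}\big].$$

*Step 2: The choice of $G$.* Let $M$ be the matrix with entries $\Pi_{ij}^2$. It is positive semidefinite by the Schur product theorem, and its $i$th row sum is $\Pi_{ii}$. Thus $\|M\|\le\tau$ and $\operatorname{tr}M=L$.

The vector $\mathbf T=\Pi W\mathbf X$ is a linear function of $\mathbf Z$. Given $\mathbf X=\mathbf x$, its coordinate $T_i$ is a centered Gaussian with variance $(M\mathbf x)_i\le\Pi_{ii}$. Define

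$$\xi=\mathbf x-\rho\mathbf 1,\qquad q(\mathbf x)=\xi^TM\xi,\qquad g_i=s(T_i^2-\rho\Pi_{ii}),$$

and take

$$G(\mathbf x,\mathbf Z)=(1-\eta)\langle\xi,g\rangle-(1-2\eta)s\,q(\mathbf x).$$

Since $\mathbb E_{\mathbf x}g=sM\xi$,

$$\mathbb E_{\mathbf x}G(\mathbf x,\mathbf Z)=\eta s\,q(\mathbf x).\tag{16}$$

Next, $\mathbb E_{\mathbf x}g_i^2=s^2[2(M\mathbf x)_i^2+(M\xi)_i^2]$. Using $(M\mathbf x)_i=\rho\Pi_{ii}+(M\xi)_i$ and $\|M\xi\|^2\le\tau q(\mathbf x)$ gives

$$\mathbb E_{\mathbf x}\|g\|^2\le2(1+\eta)\rho^2s^2L+(3+2/\eta)s^2\tau\,q(\mathbf x).\tag{17}$$

Also $\mathbb E_{\mathbf x}T_i^6\le15\Pi_{ii}^3$, so

$$\sum_i\mathbb E_{\mathbf x}|g_i|^3\le16s^3\tau L.\tag{18}$$

*Step 3: Passing from $G$ to $G_\gamma$.* Changing coordinate $i$ of $\mathbf x$ changes $q$ by at most $2\tau$. Since $2s\tau\le\gamma/2$, it changes $G$ by at most $|g_i|+\gamma/2$. Hence

$$G_\gamma\ge G-\sum_i(|g_i|-\gamma/2)_+\ge G-4\gamma^{-2}\sum_i|g_i|^3.\tag{19}$$

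*Step 4: The exponential moment.* Hold $g$ fixed and put $u=(1-2\eta)s/\eta$, so that $u\tau\le1$. By Hölder's inequality,

$$\ln\mathbb E_\mu e^G\le(1-\eta)\ln\mathbb E_\mu e^{\langle\xi,g\rangle}+\eta\ln\mathbb E_\mu e^{-uq}.$$

The third derivative of a Bernoulli log moment generating function is bounded by one, so $\ln\mathbb E_\mu e^{\xi_ig_i}\le\frac v2g_i^2+|g_i|^3$. Lemma 7 in Appendix C bounds the second term. Together these give

$$\ln\mathbb E_\mu e^G\le(1-\eta)\frac v2\|g\|^2+\sum_i|g_i|^3-(1-2\eta)svL+\frac{s^2\tau L}{2\eta}.\tag{20}$$

*Step 5: Collecting terms.* Combine (16)–(20), using $\frac v2(3+2/\eta)\le1/\eta$ and $s\le1/(2\rho^2)$. For every $\mathbf x$,

$$\Phi(\mathbf x)\ge s\,q(\mathbf x)\Big(\eta-\frac{s\tau}\eta\Big)+sL\big[v(1-2\eta-\rho^2s)-Cs\tau\big].$$

By the choice of $\delta$, the first term is nonnegative and $Cs\tau\le\eta v$. Since $1-\rho^2s\ge1/2$,

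$$\Phi(\mathbf x)\ge svL(1-\rho^2s-3\eta)\ge(1-6\eta)\,v\,s(1-\rho^2s)L.$$

Substituting into (15) and using $7\eta\le\epsilon$ proves the lemma. ∎

To prove Theorem 3, let $\Pi$ project onto the whole row space of $A_e$. Since $\tau\le1$, Lemma 6 applies with $\epsilon=1/2$ and $s=\delta(\rho,1/2)$. This gives the first inequality in (6) with

$$c(\rho)=\tfrac14\rho(1-\rho)\,\delta(\rho,1/2).$$

The second follows from $\sum_i\lambda_i=m_e$ and the Cauchy–Schwarz inequality. ∎

### D. Proof of Theorem 4

Put $\alpha=m_e/p$ and

$$\beta=\frac{1-\rho}{4\rho},\qquad\tau_0=2\rho^2\,\delta(\rho,\epsilon/3),\qquad\alpha_0=\frac{\epsilon\,c(\rho)\,\tau_0^2}{3\beta}.$$

If $c(\rho)\sum_i\lambda_i^2\ge\beta\alpha^2p$, then (7) follows from Theorem 3. Otherwise the number of indices with $\lambda_i>\tau_0$ is at most

$$\frac{\beta\alpha^2p}{c(\rho)\tau_0^2}\le\frac{\epsilon\,m_e}3 .$$

Let $\Pi$ project onto the vectors in the row space of $A_e$ that vanish at these indices. Its diagonal entries are zero at these indices and at most $\lambda_i$ elsewhere, so $\tau\le\tau_0$. Its rank is at least $(1-\epsilon/3)m_e$, so $L\ge(1-\epsilon/3)^2\alpha^2p$. Lemma 6 with $s=1/(2\rho^2)$ now gives

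$$H_2(\rho)-C_s\ge(1-\epsilon/3)^3\beta\alpha^2\ge(1-\epsilon)\beta\alpha^2,$$

which is (7).

For the other direction of (8), use the expansion $-(1-x)\ln(1-x)=x-x^2/2+O(x^3)$. For fixed $\rho_b$ it shows that the loss in (5) is $\frac{1-\rho_b}{4\rho_b}\rho_e^2+O(\rho_e^3)$. ∎

## IV. CONCLUSION

The supremum of Bob's capacity over all matrices was determined for every $m_b\le p$. For $\rho_b\le1/2$, an eavesdropper of proportional rank was shown to keep the secrecy capacity strictly below $H_2(\rho_b)$, and the least possible loss was found to leading order as $\rho_e\to0$. We have not determined $C_s^*(\rho_b,\rho_e)$ at fixed positive $\rho_e$. The last example in Section II-C shows that it can exceed the lower bound (5).

## APPENDIX

### A. Proof of Lemma 3

Write $W_i=R_iV_i$ as in Section III-A. If $\varphi$ is the standard normal density, then $R_i$ has density $t^2\varphi(t)$, because $\int_{|w|}^\infty t\varphi(t)\,dt=\varphi(w)$. In particular, $\mathbb ER_i^2=3$ and $\mathbb ER_i^{-2}=1$.

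Fix $R$, and mark quantities formed from the matrix $AR$ with a superscript $R$. Let $Q^R$ be the measure given by Lemma 2, and let $P_S^R$ be the law of $\mathbf Y=(AR)_SV_S$. Let $B$ attain the minimum in $\theta^R(S)$. Since $h(\mathbf Y|V_{S\setminus B})=\ln\operatorname{vol}(K_B^R)$,

$$\begin{aligned}D(P_S^R\|Q^R)&\le-h(\mathbf Y)-\ln\theta^R(S)\\&=\ln\frac1{\omega(B)}-I(V_{S\setminus B};\mathbf Y)\\&\le\ln\frac1{\omega(B)}-\sum_{j\in S\setminus B}I(V_j;\mathbf Y).\end{aligned}$$

The last step uses the independence of the $V_j$.

Put $\bar V_j=\sqrt{12}\,(V_j-\frac12)$. This variable has unit variance and satisfies $\mathbb Ee^{t\bar V_j}\le e^{t^2/2}$. Let $F_j$ be the $j$th coordinate of the projection of $\bar V_S$ onto the row space of $(AR)_S$. It is a function of $\mathbf Y$, and $\mathbb E[\bar V_jF_j]=\mathbb EF_j^2=\ell_j^R$. The Donsker–Varadhan inequality gives

$$I(V_j;\mathbf Y)\ge\mathbb E\big[\bar V_jF_j-F_j^2/2\big]=\ell_j^R/2.$$

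Because $\sum_{j\in S}\ell_j^R=|B|$, the two sums $\sum_{j\in S\setminus B}\ell_j^R$ and $\sum_{j\in B}(1-\ell_j^R)$ are equal. Their total is at least $N^R(S)$. Hence

$$D(P_S^R\|Q^R)\le\max_{B\in\mathcal B(S)}\ln\frac1{\omega(B)}-\frac{N^R(S)}4.\tag{21}$$

It remains to compare $N^R(S)$ with $N(S)$. Suppose that $0<\ell_j<1$. Then $1/\ell_j$ is the minimum of $\|u\|^2$ over vectors $u$ in the row space of $A_S$ with $u_j=1$. Likewise, $1/(1-\ell_j)$ is the same minimum over the kernel of $A_S$.

Rescaling the columns multiplies row space vectors coordinatewise by $R_i$, and kernel vectors by $1/R_i$. Use the rescaled minimizers, normalized at coordinate $j$, as test vectors. Since $\mathbb E[R_i^2/R_k^2]\le3$ for all $i$ and $k$,

$$\mathbb E\frac1{\ell_j^R(1-\ell_j^R)}=\mathbb E\frac1{\ell_j^R}+\mathbb E\frac1{1-\ell_j^R}\le\frac3{\ell_j}+\frac3{1-\ell_j}=\frac3{\ell_j(1-\ell_j)}.$$

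Jensen's inequality yields $\mathbb EN^R(S)\ge N(S)/3$. The lemma follows from (21) and the joint convexity of relative entropy, with $Q=\mathbb EQ^R$. ∎

### B. Proof of Lemma 4

We retain only the sets $T$ that lie between a basis of $S$ and $S$ itself, as in the sampling argument of Clarkson and Shor [15]. The determinant weighting used below is taken from [16].

Let $r=\operatorname{rank}A_S$. If $r=0$, then $P_S$ is the point mass at the origin and $Q_\mu(\{0\})\ge(1-\rho)^{p-|S|}$, so the claim follows from (14). Otherwise choose coordinates on $E_S$ in which $\sum_{j\in S}a_ja_j^T=I_r$. Then $\ell_j=\|a_j\|^2$.

By the Cauchy–Binet formula, the numbers $(\det A_B)^2$ form a probability distribution on $\mathcal B(S)$. Under this distribution, $j\notin B$ with probability $\det(I-a_ja_j^T)=1-\ell_j$. We can therefore fix a basis $B$ with

$$\sum_{j\in S\setminus B}\ell_j\le N(S).$$

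Let $\mu'$ be $\mu$ conditioned on the event $B\subseteq T\subseteq S$. This event has probability $\mu(B)(1-\rho)^{-d(S)}$. By (14) and $\ln(1-\rho)\le-\rho$,

$$D(P_S\|Q_\mu)\le pH_2(\rho)-\rho\,d(S)+D(P_S\|\mathbb E_{\mu'}P_T).\tag{22}$$

For $B\subseteq T\subseteq S$ put $\Sigma_T=\sum_{j\in T}a_ja_j^T$, so that $0\prec\Sigma_T\preceq I$. Its mean under $\mu'$ is

$$\bar\Sigma=I-(1-\rho)\Delta,\qquad\text{where }\Delta=\sum_{j\in S\setminus B}a_ja_j^T.$$

Every minor of $\Sigma_T$ is affine in each of the independent indicators $\mathbf 1\{j\in T\}$, since each indicator multiplies a matrix of rank at most one. Thus

$$\mathbb E_{\mu'}\det\Sigma_T=\det\bar\Sigma,\qquad\mathbb E_{\mu'}\operatorname{adj}\Sigma_T=\operatorname{adj}\bar\Sigma.$$

It follows that $\nu(T)=\mu'(T)\det\Sigma_T/\det\bar\Sigma$ is a probability distribution with $\mathbb E_\nu\Sigma_T^{-1}=\bar\Sigma^{-1}$.

Since $\det\Sigma_T\le1$, we have $(\det\Sigma_T)^{-1/2}\ge\det\Sigma_T$. By Jensen's inequality, the density of $\mathbb E_{\mu'}P_T$ at $y$ is therefore at least

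$$(2\pi)^{-r/2}\det\bar\Sigma\ \mathbb E_\nu e^{-y^T\Sigma_T^{-1}y/2}\ge(2\pi)^{-r/2}\det\bar\Sigma\ e^{-y^T\bar\Sigma^{-1}y/2}.$$

Now $P_S=\mathcal N(0,I_r)$, and $0\preceq\Delta\preceq I$ implies $\bar\Sigma^{-1}-I\preceq\Delta/\rho$. Consequently,

$$D(P_S\|\mathbb E_{\mu'}P_T)\le\ln\det\bar\Sigma^{-1}+\tfrac12\operatorname{tr}(\bar\Sigma^{-1}-I)\le\tfrac32\operatorname{tr}(\bar\Sigma^{-1}-I)\le\frac{3}{2\rho}N(S).$$

Substituting into (22) completes the proof. ∎

### C. Technical Lemma

The following is a special case of the Hanson–Wright inequality [17], with explicit constants.

**Lemma 7.** *Let $\xi=\mathbf X-\rho\mathbf 1$ with $\mathbf X\sim\mu$, and let $0\preceq M\preceq\tau I$. If $u\ge0$ and $u\tau\le1$, then*

$$\ln\mathbb Ee^{-u\xi^TM\xi}\le-u\rho(1-\rho)\operatorname{tr}M+\tfrac12u^2\tau\operatorname{tr}M.$$

*Proof:* The mean of $q=\xi^TM\xi$ is $\rho(1-\rho)\operatorname{tr}M$. Let $\xi'$ be an independent copy of $\xi$, and let $\Gamma$ be an independent standard Gaussian vector. Given $\xi+\xi'$, the coordinates of $\xi'-\xi$ are independent, symmetric and bounded by one. Jensen's inequality and two applications of Hoeffding's lemma give

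$$\begin{aligned}\mathbb Ee^{-u(q-\mathbb Eq)}&\le\mathbb Ee^{u(\xi'-\xi)^TM(\xi'+\xi)}\le\mathbb Ee^{u^2\|M(\xi'+\xi)\|^2/2}\\&=\mathbb Ee^{u\langle M\Gamma,\,\xi'+\xi\rangle}\le\mathbb Ee^{u^2\|M\Gamma\|^2/4}=\det\big(I-\tfrac12u^2M^2\big)^{-1/2}.\end{aligned}$$

The result follows from $-\frac12\ln(1-x)\le x$ on $[0,1/2]$ and $\operatorname{tr}M^2\le\tau\operatorname{tr}M$. ∎
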